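# CONVERGENCE OF THE ADMM FOR DEGENERATE EXTENDED TRUST-REGION SUBPROBLEMS, AND A CHARACTERIZATION OF BALLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the fixed-penalty alternating direction method of multipliers (ADMM) that Song and Yang use to initialize their solver for the extended trust-region (ETR) subproblem. We allow any objective with a Lipschitz gradient, any linear constraints, and one or more Euclidean ball constraints. We assume only that some point satisfying the linear constraints is interior to all the balls. For every sufficiently large penalty and every starting point, the KKT residuals are square summable. If the objective is also semialgebraic, for example an indefinite quadratic, then the iterates and the multipliers converge. The first of these results characterizes balls: in dimension at least three, every other smooth convex body can be paired with a ball and an objective with a Lipschitz gradient so that Slater's condition holds and the ADMM cycles for arbitrarily large penalties. We also give a quadratic example, with a spectral-norm trust region, that has a nonconvergent orbit for every large penalty.

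**Key words.** extended trust-region subproblem, ADMM, nonconvex optimization, degenerate constraints, linear regularity

**AMS subject classifications.** 90C20, 90C26, 90C30, 65K05

## 1. Introduction.

This paper concerns the problem

$$\min\ f(p)\quad\text{s.t.}\quad Ap=\beta,\quad Bp\le\gamma,\quad p\in\Phi_i:=\{p:\|p-o_i\|\le\Delta_i\}\ \ (i\in\mathcal B),\tag{1}$$

where $\mathcal B$ is finite and nonempty, and $f:\mathbb R^n\to\mathbb R$ has an $L$-Lipschitz gradient. With one ball centered at the origin and $f(p)=\frac12p^TMp+q^Tp$, it is the ETR subproblem.

Let $D:=[A;B;I_n;\dots;I_n]$, with one identity block for each ball, and let $\mathcal C:=\{\beta\}\times\{v:v\le\gamma\}\times\prod_i\Phi_i$. The constraints read $Dp\in\mathcal C$. The ADMM with penalty $\rho=1/\varepsilon>L$ is

$$\begin{aligned}p_k&=\arg\min_p\ \varepsilon f(p)+\tfrac12\|Dp-w_{k-1}+\mu_{k-1}\|^2,\\ w_k&=P_{\mathcal C}(Dp_k+\mu_{k-1}),\\ \mu_k&=\mu_{k-1}+Dp_k-w_k.\end{aligned}\tag{2}$$

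For the ETR subproblem, (2) is the scheme of Song and Yang [9, section 5.2], with their two independent projection steps merged and their multipliers scaled by $-\varepsilon$. They use it to produce a starting point and a working set. They obtain convergence for positive definite $M$, and make only a conditional statement about cluster points for indefinite $M$. Their standing assumption is that the polyhedron meets the interior of the ball. We ask whether this assumption alone makes (2) converge.

The standard theory of the nonconvex ADMM [6, 11, 12] needs a surjectivity or range condition, which fails here once a linear constraint or a second ball is present. Salahi and Taati [8] apply an ADMM to the ETR subproblem with a different splitting. Zhang and Luo [14] treat linear constraints by adding a smoothing step to the algorithm. Zhang, Pu, and Luo [15] extend that modified method to convex constraints under Slater's condition and a constant rank condition. Local convergence of the ADMM is studied in [13].

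The closest work is that of Lin, Yang, Chen, and Ma [7]. They prove convergence of the ADMM for large fixed penalties under graph subtransversality, a local error bound at KKT points. They also show that a Hölder version of this bound is not sufficient. We claim no novelty for the instances of (1) that their theory covers.

Slater's condition, however, does not give a linear error bound for the graph of the normal cone. Take the unit ball in $\mathbb R^3$ with the constraints $p^{(3)}\pm p^{(2)}\le1$, and suppose that $\nabla f(e_3)=-2e_3$. Then $\mu=(1,1,\mathbf 0)$ is a Lagrange multiplier at $e_3$. It is also normal to $\mathcal C$ at $w=(1,1,(x,0,\sqrt{1-x^2}))$, and $w$ is within $O(x^2)$ of the range of $D$. But a vector near $\mu$ is normal to $\mathcal C$ at $Dp$ only if $p=e_3$, and $\|w-De_3\|\ge|x|$. The constant rank condition fails at $e_3$ as well.

We prove the following results.

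- Under Slater's condition for the balls (Assumption 2.1), for all large $\rho$ and all starting points, the KKT residuals of (2) are square summable. For semialgebraic $f$, the whole primal-dual sequence converges (Theorems 5.1 and 5.2).
- For $n\ge3$, balls are the only smooth convex bodies that can be paired with an arbitrary ball while keeping the guarantee on residuals (Theorem 6.1).
- With the spectral norm in place of the Euclidean norm, convergence can fail for a quadratic objective and every large $\rho$ (Theorem 6.2).

The convergence proof rests on the fact that all constraint Hessians in (1) are multiples of $I_n$. The curvature that a multiplier adds to the Lagrangian is therefore a single number. Near a degenerate point the multipliers drift so as to increase this number, and we construct two potentials that account for the drift.

Section 2 collects notation and preliminary results. Section 3 shows that every orbit eventually takes steps of size $O(\varepsilon)$. The potentials are built in section 4, and convergence is proved in section 5. Section 6 contains the counterexamples, and section 7 concludes.

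## 2. Notation and preliminary results.

We write $d(\cdot,S)$, $P_S$, and $N_S$ for the distance, the projection, and the normal cone. The feasible set of (1) is $\Omega$. A superscript $i$ selects the block of a vector that belongs to constraint $i$. The following is assumed in sections 3–5.

*Assumption* 2.1. There is a $\hat p$ with $A\hat p=\beta$, $B\hat p\le\gamma$, and $\|\hat p-o_i\|<\Delta_i$ for all $i\in\mathcal B$.

Let $g(p)$ consist of the entries of $Ap-\beta$, the entries of $Bp-\gamma$, and the functions $g_i(p)=(\|p-o_i\|^2-\Delta_i^2)/(2\Delta_i)$, $i\in\mathcal B$. Let $G(p)$ be its Jacobian. Put $\kappa_i=1/\Delta_i$ for $i\in\mathcal B$ and $\kappa_i=0$ otherwise. For all $\zeta$, $p$, and $c$,

$$\zeta^Tg(p)=\zeta^Tg(c)+\zeta^TG(c)(p-c)+\tfrac12(\kappa^T\zeta)\|p-c\|^2.\tag{3}$$

Let $\mathcal E$ index the equalities. For an index set $J\supseteq\mathcal E$, define

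$$\mathcal A_J:=\{\alpha:\ \alpha^i\ge0\ (i\notin\mathcal E),\ \ \alpha^i=0\ (i\notin J)\},\qquad Z_J:=\{p:g_J(p)=0\}.$$

Unless we say otherwise, the positive constant $C$ and the constants in $O(\cdot)$ depend only on the data of (1). They do not depend on $\varepsilon$, $k$, or the starting point, and $C$ may change from line to line. We always take $\varepsilon$ below a threshold that depends only on the data.

**Lemma 2.1** (Hoffman [5]). *For a consistent finite system of linear equations and inequalities, the distance from any point to the solution set is at most a constant times the violation at that point. The constant depends only on the coefficient matrix. For an inconsistent system, the violation is bounded away from zero.*

For the iteration (2), set

$$s_k:=w_k-w_{k-1},\qquad r_k:=\mu_k-\mu_{k-1},\qquad u_k:=s_k+r_k.$$

Since $D^TD\succeq I_n$ and $\varepsilon L<1$, the iteration is equivalent, for any closed convex $\mathcal C$, to

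$$r_k=Dp_k-w_k,\qquad\mu_k\in N_{\mathcal C}(w_k),\qquad\varepsilon\nabla f(p_k)+D^T(\mu_k+s_k)=0.\tag{4}$$

We take $k\ge2$ from now on. Monotonicity of $N_{\mathcal C}$ gives $s_k^Tr_k\ge0$, so $\|s_k\|,\|r_k\|\le\|u_k\|$. The KKT residual is

$$\operatorname{res}_k:=\|Dp_k-w_k\|+\|\nabla f(p_k)+\rho D^T\mu_k\|=\|r_k\|+\rho\|D^Ts_k\|.$$

The next lemma perturbs the monotonicity of $\|u_k\|$ known in the convex case [4].

**Lemma 2.2.** *We have $\|u_{k+1}\|\le2\|u_k\|$. Moreover, for a constant $C_0>0$,*

$$\|D^Tr_k\|^2\le C_0(\|u_k\|^2-\|u_{k+1}\|^2)+C\varepsilon\|u_k\|^2.\tag{5}$$

*Proof.* Let $v=u_{k+1}-u_k$. By (4),

$$D(p_{k+1}-p_k)=v+s_k,\qquad D^T(v+r_k)=-\varepsilon(\nabla f(p_{k+1})-\nabla f(p_k)).$$

Hence $(v+r_k)^T(v+s_k)\le\varepsilon L\|v+s_k\|^2$. Since $r_k^Ts_k\ge0$, for $\varepsilon L\le1/8$ we get

$$\|u_{k+1}\|^2-\|u_k\|^2+\tfrac12\|v\|^2\le4\varepsilon L\|u_k\|^2.$$

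Also $\|D^Tr_k\|\le C\|v\|+\varepsilon L\|u_k\|$. Both claims follow. ∎

## 3. Linear regularity and the initial phase.

Let

$$\mathcal R:=\{\mu\in\ker D^T:\ \mu\in N_{\mathcal C}(Dp)\ \text{for all }p\in\Omega\}.$$

Taking $p=\hat p$ shows that vectors in $\mathcal R$ have zero ball blocks. The first bound below is a linear regularity estimate of the kind used in [9, section 3].

**Lemma 3.1.** *There is a $\bar\delta>0$ such that, whenever $\mu\in N_{\mathcal C}(w)$ and $\|Dp-w\|\le\bar\delta$,*

$$d(w,D\Omega)\le C\|Dp-w\|,\qquad d(\mu,\mathcal R)\le C\|D^T\mu\|.$$

*Furthermore, there is a $\mu'\in N_{\mathcal C}(w)$ with $D^T\mu'=D^T\mu$, $\|\mu'\|\le C\|D^T\mu\|$, and $(\mu-\mu')^T(Dp-w)=0$.*

*Proof.* Let $\delta=\|Dp-w\|$, and let $J$ be the set of linear constraints active at $w$. For small $\bar\delta$, Lemma 2.1 gives a point $p'$ with $\|p'-p\|\le C\delta$ that satisfies all the linear constraints, those in $J$ with equality. Moving $p'$ a fraction $O(\delta)$ of the way to $\hat p$ gives a point of $\Omega$. This proves the first bound.

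In $\mu^TD(p'-\hat p)$, each linear block contributes a nonnegative amount. Ball $i$ contributes at least $\|\mu^i\|(\Delta_i-\|\hat p-o_i\|-C\delta)$. Since $p'$ lies in a fixed bounded set, the ball blocks of $\mu$ are $O(\|D^T\mu\|)$.

Now apply Lemma 2.1 twice to the linear blocks, keeping their sign conditions and their support in $J$. The first application gives $\bar\mu\in\ker D^T\cap N_{\mathcal C}(w)$ with zero ball blocks and $\|\mu-\bar\mu\|\le C\|D^T\mu\|$. The second gives $\mu'\in N_{\mathcal C}(w)$ with the same ball blocks as $\mu$, with $D^T\mu'=D^T\mu$, and with $\|\mu'\|\le C\|D^T\mu\|$.

Every $\nu\in\ker D^T$ supported on $J$ satisfies $\nu^Tw=\nu^TDp'=0$. Applied to $\mu-\mu'$, this gives the last assertion. Applied to $\bar\mu$, it shows that the maximum of $\bar\mu^T(\cdot)$ over $\mathcal C$ is zero. This maximum is attained on all of $D\Omega$, so $\bar\mu\in\mathcal R$. ∎

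**Lemma 3.2.** *For every starting point and all sufficiently large $k$,*

$$\|u_k\|+d(\mu_k,\mathcal R)\le C\varepsilon.\tag{6}$$

*Proof.* Let $D\bar p+\bar\mu$ be a point of the closed set $D\Omega+\mathcal R$ nearest to $w_k+\mu_k$, and let $\delta_k$ be the distance. Monotonicity gives $(w_k-D\bar p)^T(\mu_k-\bar\mu)\ge0$, so both factors have norm at most $\delta_k$. Write $u=u_{k+1}$. By (4),

$$D(p_{k+1}-\bar p)=w_k-D\bar p+u,\qquad D^T(\mu_k-\bar\mu+u)=-\varepsilon\nabla f(p_{k+1}).$$

Multiplying the second equation by $p_{k+1}-\bar p$ and using $w_{k+1}+\mu_{k+1}=w_k+\mu_k+u$, we obtain

$$\delta_{k+1}^2\le\delta_k^2-\|u\|^2-2\varepsilon\nabla f(p_{k+1})^T(p_{k+1}-\bar p).$$

Any ball block of the first equation shows that $\|p_{k+1}-\bar p\|\le\|u\|+C\min\{1,\delta_k\}$. Hence $\|\nabla f(p_{k+1})\|\le C(1+\|u\|)$.

We also have $\min\{1,\delta_k\}\le C(\|u\|+\varepsilon)$. This is trivial if $\|u\|>\bar\delta$, and otherwise follows from Lemma 3.1 applied to $(p_{k+1},w_k,\mu_k)$. Therefore

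$$\delta_{k+1}^2\le\delta_k^2-\tfrac12\|u\|^2+C\varepsilon^2\le\delta_k^2-C^{-1}\min\{1,\delta_k^2\}+C\varepsilon^2.$$

So $\delta_k^2$ drops by at least $\varepsilon^2$ whenever $\delta_k$ exceeds a fixed multiple of $\varepsilon$, and it never grows by more than $C\varepsilon^2$. Thus eventually $d(\mu_k,\mathcal R)\le\delta_k\le C\varepsilon$. The first inequality of the last display then bounds $\|u_{k+1}\|$. ∎

From now on, $k$ is so large that (6) holds from index $k-1$ onward. In particular, $p_k$ lies in a fixed compact set, and the ball blocks of $\mu_{k-1}$ and $\mu_k$ are $O(\varepsilon)$.

We pass to scalar multipliers $\alpha_k$ and slacks $y_k$. For a linear constraint, $\alpha_k^i:=\mu_k^i$, and $y_k^i$ is its right-hand side minus $w_k^i$. For a ball, $\alpha_k^i:=\|\mu_k^i\|$ and $y_k^i:=-g_i(w_k^i)$, so that $\mu_k^i=\alpha_k^i\nabla g_i(w_k^i)$. Then $y_k\ge0$ and $\alpha_k\in\mathcal A_{J_k}$, where $J_k:=\{i:y_k^i=0\}$. Put

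$$\dot\alpha_k:=\alpha_k-\alpha_{k-1},\qquad\eta_k:=\|D^Tr_k\|+\sqrt\varepsilon\,\|u_k\|.$$

**Lemma 3.3.** *The vectors $\dot\alpha_k$, $g(p_k)+y_k$, and $y_k-y_{k-1}$ are $O(\|u_k\|)$, and*

$$\dot\alpha_k=g(p_k)+y_k+O(\|u_k\|^2),\tag{7}$$

$$\|G(p_k)^T\alpha_k+\varepsilon\nabla f(p_k)\|\le C\|u_k\|,\qquad\|G(p_k)^T\dot\alpha_k\|\le C\eta_k,\tag{8}$$

$$\|r_k\|^2\le\dot\alpha_k^Tg(p_k)+C\varepsilon\|u_k\|^2.\tag{9}$$

*Proof.* For a linear constraint, $\dot\alpha_k^i=r_k^i=g_i(p_k)+y_k^i$. For a ball,

$$g_i(p_k)+y_k^i=\nabla g_i(w_k^i)^Tr_k^i+\tfrac{\kappa_i}2\|r_k^i\|^2=\dot\alpha_k^i-\kappa_i(s_k^i)^T\mu_{k-1}^i+\tfrac{\kappa_i}2\|r_k^i\|^2.$$

The normal cone inequalities give $0\le-(s_k^i)^T\mu_{k-1}^i\le(s_k^i)^Tr_k^i$. This proves (7), and the three $O(\|u_k\|)$ bounds follow. The first part of (8) follows from (4).

For a ball we also have

$$r_k^i=\dot\alpha_k^i\nabla g_i(w_k^i)+\alpha_{k-1}^i\kappa_is_k^i=\dot\alpha_k^i\nabla g_i(w_k^i)+O(\varepsilon\|u_k\|).$$

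Since $\|w_k^i-p_k\|\le C\varepsilon$, this gives the second part of (8). Since $\|\nabla g_i(w_k^i)\|\le1$, it also gives $\|r_k\|^2\le\|\dot\alpha_k\|^2+C\varepsilon\|u_k\|^2$. Now (9) follows from (7) and $\dot\alpha_k^Ty_k=-\alpha_{k-1}^Ty_k\le0$. ∎

## 4. Bounds for the multiplier steps.

The multiplier update raises the scaled augmented Lagrangian by $\|r_k\|^2$. In this section we bound this increase, up to telescoping terms.

**4.1. Contact points.** Call $c\in\Omega$ a *contact point* if $Z_J=\{c\}$ for some $J\supseteq\mathcal E$ that meets $\mathcal B$. The set $\mathcal P$ of contact points is finite.

**Lemma 4.1.** *For each large $k$, at least one of the following holds.*

(a) *$\|r_k\|^2\le C\eta_k\|u_k\|$ and $|\kappa^T\dot\alpha_k|\le C\eta_k$.*

(b) *For some $c\in\mathcal P$, we have $\|p_k-c\|^2\le C\|u_k\|$ and*

$$\|r_k\|^2\le\tfrac12(\kappa^T\dot\alpha_k)\|p_k-c\|^2+C\eta_k\|u_k\|.$$

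*Proof.* Let $J=J_k\cup J_{k-1}$. Then $\dot\alpha_k$ is supported on $J$, and $g_J(p_k)=O(\|u_k\|)=O(\varepsilon)$. By compactness, $Z_J\ne\emptyset$ for small $\varepsilon$.

If $J$ contains no ball, then $\kappa^T\dot\alpha_k=0$, and some $\bar p\in Z_J$ lies within $C\|u_k\|$ of $p_k$. Expanding (3) about $\bar p$ and using (8) and (9) gives (a).

Suppose that $J$ contains a ball $j$. The functions $g_i-(\kappa_i/\kappa_j)g_j$, $i\in J$, are affine. Let $H$ be their common zero set, and let $c=P_H(o_j)$. On $H$ we have $g_j(p)=\frac{\kappa_j}2(\|p-c\|^2-\varrho^2)$ for some $\varrho\ge0$, and $Z_J=\{p\in H:\|p-c\|=\varrho\}$. The point $p'=P_H(p_k)$ satisfies

$$\|p'-p_k\|\le C\|u_k\|,\qquad\big|\|p'-c\|^2-\varrho^2\big|\le C\|u_k\|.$$

If $\varrho>0$, radial projection of $p'$ gives $\bar p\in Z_J$ within $C\|u_k\|$ of $p_k$. By (8), $\|G(\bar p)^T\dot\alpha_k\|\le C\eta_k$. Expand (3) about $\bar p$ with $\zeta=\dot\alpha_k$. Evaluation at $2c-\bar p\in Z_J$ gives $|\kappa^T\dot\alpha_k|\le C\eta_k$. Evaluation at $p_k$, together with (9), gives the rest of (a).

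If $\varrho=0$, then $x=p_k-c$ satisfies $\|x\|^2\le C\|u_k\|\le C\varepsilon$. So $d(c,\Omega)\le C\sqrt\varepsilon$. There are finitely many sets $J$, so for small $\varepsilon$ this forces $c\in\Omega$, and hence $c\in\mathcal P$. By (8), $\|G(c)^T\dot\alpha_k\|\le C\eta_k$. Also

$$G_J(c)x=g_J(p_k)-\tfrac12\kappa_J\|x\|^2=O(\|u_k\|).$$

Hence $G_J(c)x=G_J(c)x'$ for some $x'=O(\|u_k\|)$, and $\dot\alpha_k^TG(c)x\le C\eta_k\|u_k\|$. Now (3) and (9) give (b). ∎

**4.2. The curvature deficit.** Fix $c\in\mathcal P$. Write $G=G(c)$ and $I=\{i:g_i(c)=0\}$. Let $z_k$ be the first ball block of $w_k$, and put $x_k:=z_k-c$. Any two of $p_k$, $z_k$, $z_{k-1}$ are within $\|u_k\|$ of each other.

For $\alpha\in\mathcal A_I$, define the *curvature deficit*

$$\tau(\alpha):=\max\{\kappa^T\zeta:\ G^T\zeta=0,\ \alpha+\zeta\in\mathcal A_I\}\ge0.$$

The dual linear program minimizes $\alpha^T(Gh-\kappa)$ subject to $(Gh-\kappa)_i\ge0$ for $i\in I$, with equality on $\mathcal E$. By Assumption 2.1, a large multiple of $c-\hat p$ is dual feasible. Choosing one point in each minimal face of the dual polyhedron gives a finite set $\mathcal H$ with

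$$\tau(\alpha)=\min_{h\in\mathcal H}\alpha^T(Gh-\kappa).\tag{10}$$

Set $\tau_k:=\tau(\alpha_k)$ if $J_k\subseteq I$, and $\tau_k:=0$ otherwise. The first potential is

$$\pi_k:=\sum_{c\in\mathcal P}\tau_k\|x_k\|^2.$$

Here and below, the dependence of the summands on $c$ is suppressed.

**Lemma 4.2.** *If $\tau_k>0$, then*

$$\|x_k\|^2\le C\|u_k\|.\tag{11}$$

*Moreover, for every large $k$,*

$$\|r_k\|^2+\tfrac12(\pi_k-\pi_{k-1})\le C\eta_k\|u_k\|+\sum_{c\in\mathcal P}\tau_k\|x_k\|\,\|u_k\|.\tag{12}$$

*Proof.* If $\tau_k>0$, there is a $\zeta$ supported on $I$ with $G^T\zeta=0$, $\kappa^T\zeta=1$, and $\zeta^i\ge0$ for $i\notin J_k$. We may choose it to depend only on $J_k$ and $c$. By (3),

$$\tfrac12\|p_k-c\|^2=\zeta^Tg(p_k)\le\zeta^T(g(p_k)+y_k)\le C\|u_k\|,$$

which proves (11).

Whenever a bound of the form (11) holds, $p_k$ is within $C\sqrt\varepsilon$ of $c$. Then $J_k\cup J_{k-1}\subseteq I$ and $\|G^T\dot\alpha_k\|\le C\eta_k$. Taking in (10) the $h$ that is optimal for $\alpha_{k-1}$, we get

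$$\tau_k-\tau_{k-1}\le-\kappa^T\dot\alpha_k+C\eta_k.$$

In this situation $\|x_{k-1}\|^2=\|p_k-c\|^2+O(\sqrt\varepsilon\|u_k\|)=O(\|u_k\|)$, so

$$(\tau_k-\tau_{k-1})\|x_{k-1}\|^2\le-(\kappa^T\dot\alpha_k)\|p_k-c\|^2+C\eta_k\|u_k\|.\tag{13}$$

For every $c$, we have

$$\tau_k\|x_k\|^2-\tau_{k-1}\|x_{k-1}\|^2\le(\tau_k-\tau_{k-1})\|x_{k-1}\|^2+2\tau_k\|x_k\|\,\|u_k\|.$$

The first term on the right is nonpositive if $\tau_k=0$. In case (a) of Lemma 4.1, it is therefore at most $C\eta_k\|u_k\|$ for every $c$, by (11) and (13). This gives (12).

In case (b), apply (13) at the contact point given there. Every other contact point has $\tau_k=0$ by (11). The terms containing $\kappa^T\dot\alpha_k$ cancel, and (12) follows. ∎

**4.3. A cubic potential.** It remains to control the sum in (12). For $c\in\mathcal P$, let

$$\Lambda:=\{\alpha\in\mathcal A_I:G^T\alpha=-\varepsilon\nabla f(c)\}$$

be the set of scaled Lagrange multipliers at $c$. If $\Lambda\neq\emptyset$, let $\Lambda^*$ be the face of $\Lambda$ on which $\kappa^T\alpha$ is maximal, and let $t_k:=d(\alpha_k,\Lambda^*)$. This face is nonempty because $\tau$ is finite.

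**Lemma 4.3.** *For each $c\in\mathcal P$ there are numbers $\psi_k\ge0$ such that, for large $k$,*

$$\tau_k^2\|x_k\|^2\le\psi_{k-1}-\psi_k+C\varepsilon\|u_k\|^2.\tag{14}$$

*For each such $k$, either $\psi_k\le C\|u_k\|^3$ or* (11) *holds.*

*Proof.* Let $E_k:=\varepsilon\|x_k\|+\|u_k\|$. We have $G^T\alpha_k=G(p_k)^T\alpha_k-(\kappa^T\alpha_k)(p_k-c)$ and $\kappa^T\alpha_k=O(\varepsilon)$. So (8) gives

$$\|G^T\alpha_k+\varepsilon\nabla f(c)\|\le CE_k.$$

In particular, $\tau_k\le C\varepsilon$ by (10).

The vector $\alpha_k/\varepsilon$ violates the system $\alpha\in\mathcal A_{J_k}$, $G^T\alpha=-\nabla f(c)$ by at most $CE_k/\varepsilon$. There are finitely many such systems, and they do not involve $\varepsilon$. Also $J_k\subseteq I$ when $E_k/\varepsilon$ is small. By Lemma 2.1, there is thus a constant $c_1>0$ such that

$$E_k\le c_1\varepsilon\ \Longrightarrow\ \|\alpha_k'-\alpha_k\|\le CE_k\ \text{ for some }\alpha_k'\in\Lambda\cap\mathcal A_{J_k}.\tag{15}$$

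We also note that, by (6) and (11),

$$\tau_k=O(E_k)\ \Longrightarrow\ \tau_k^2\|x_k\|^2=O(\varepsilon\|u_k\|^2).\tag{16}$$

If $\Lambda=\emptyset$, then (15) gives $E_k>c_1\varepsilon$, so $\tau_k=O(E_k)$. In that case $\psi_k=0$ has the required properties.

Suppose that $\Lambda\ne\emptyset$. The function $\tau$ is Lipschitz and vanishes on $\Lambda^*$, so $\tau_k\le Ct_k$. The set $\Lambda^*/\varepsilon$ does not depend on $\varepsilon$, and the scalar form of each vector in $\mathcal R$ is a recession direction of it. So (6) gives $t_k\le C\varepsilon$. We can therefore fix a constant $K$ such that $t_k>KE_k$ implies both $E_k\le c_1\varepsilon$ and $\|\alpha_k'-\alpha_k\|\le t_k/2$.

Assume that $t_k>KE_k$. Let $\alpha_k^*=P_{\Lambda^*}(\alpha_k)$ and $\zeta=\alpha_k'-\alpha_k^*$. Then $\zeta$ is supported on $I$, and

$$G^T\zeta=0,\qquad\|\zeta\|\le2t_k,\qquad\zeta^Ty_k\le0,\qquad\kappa^T\zeta\le-t_k/C.$$

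The last inequality follows from Lemma 2.1 applied to $\Lambda^*$, since $\alpha_k'\in\Lambda$ and $d(\alpha_k',\Lambda^*)\ge t_k/2$. By (3), (7), and $\|p_k-c\|^2\ge\frac12\|x_k\|^2-\|u_k\|^2$,

$$\zeta^T\dot\alpha_k\le-C^{-1}t_k\|x_k\|^2+Ct_k\|u_k\|^2.$$

The left side is at least $-Ct_k\|u_k\|$, so (11) holds. Convexity of the squared distance gives

$$t_k^2-t_{k-1}^2\le2(\alpha_k-\alpha_k^*)^T\dot\alpha_k\le-C^{-1}t_k\|x_k\|^2+CE_k\|u_k\|.\tag{17}$$

Now define, for all large $k$,

$$\omega_k:=\big(t_k^2-4K^2\varepsilon^2\|x_k\|^2\big)_+^{1/2}.$$

Suppose first that $\omega_k>2K\|u_k\|$. Then $t_k>KE_k$, so (11) and (17) hold. We have $\varepsilon^2(\|x_{k-1}\|^2-\|x_k\|^2)\le CE_k\|u_k\|$ and $\omega_k\le t_k\le C\varepsilon$. Convexity of $(\cdot)_+^{3/2}$ and Young's inequality give

$$\begin{aligned}\omega_k^3-\omega_{k-1}^3&\le-C^{-1}\omega_k^2\|x_k\|^2+C\omega_k(\varepsilon\|x_k\|+\|u_k\|)\|u_k\|\\&\le-C^{-1}\omega_k^2\|x_k\|^2+C\varepsilon\|u_k\|^2.\end{aligned}\tag{18}$$

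On the other hand, $\tau_k\le Ct_k$ and (11) give $\tau_k^2\|x_k\|^2\le C\omega_k^2\|x_k\|^2+C\varepsilon^2\|u_k\|^2$. So (14) holds with $\psi_k:=C_1\omega_k^3$, for a large fixed constant $C_1$.

If instead $\omega_k\le2K\|u_k\|$, then $\psi_k\le C\|u_k\|^3\le C\varepsilon\|u_k\|^2$ and $\tau_k\le Ct_k=O(E_k)$. So (14) follows from (16). ∎

## 5. Convergence.

We now combine the estimates.

**Theorem 5.1.** *Suppose that $\nabla f$ is Lipschitz and Assumption 2.1 holds. There is a $\rho_0$, depending only on the data of* (1), *such that for every $\rho\ge\rho_0$ and every $(w_0,\mu_0)$, the iteration* (2) *satisfies*

$$\sum_k\operatorname{res}_k^2<\infty.$$

*The sequence $\{p_k\}$ is bounded, and each of its cluster points is a KKT point of* (1).

*Proof.* Let

$$F(p,w,\mu):=\varepsilon f(p)+\mu^T(Dp-w)+\tfrac12\|Dp-w\|^2$$

for $w\in\mathcal C$, and $F:=+\infty$ otherwise. Put $\ell_k=F(p_k,w_k,\mu_k)$. The $p$-step does not increase $F$, the $w$-step lowers it by at least $\frac12\|s_k\|^2$, and the $\mu$-step raises it by $\|r_k\|^2$. Hence

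$$\ell_k-\ell_{k-1}\le-\tfrac14\|u_k\|^2+\tfrac32\|r_k\|^2.$$

By (12) and Young's inequality, there is a constant $C_2$ such that

$$\tfrac32\|r_k\|^2+\tfrac34(\pi_k-\pi_{k-1})\le\big(\tfrac1{16}+C\sqrt\varepsilon\big)\|u_k\|^2+C_2\Big(\|D^Tr_k\|^2+\sum_{c\in\mathcal P}\tau_k^2\|x_k\|^2\Big).$$

Define

$$V_k:=\ell_k+\tfrac34\pi_k+C_2\Big(C_0\|u_{k+1}\|^2+\sum_{c\in\mathcal P}\psi_k\Big).$$

By (5) and (14), for small $\varepsilon$ and large $k$,

$$V_k\le V_{k-1}-\tfrac18\|u_k\|^2.\tag{19}$$

Let $\mu_k'$ be given by Lemma 3.1 for $(p_k,w_k,\mu_k)$. Then $\mu_k'=O(\varepsilon)$ and $\ell_k=F(p_k,w_k,\mu_k')$. So $V_k\ge\ell_k$ is bounded below, and $\sum_k\|u_k\|^2<\infty$. This proves the first assertion.

Finally, $\varepsilon\nabla f(p_k)+D^T\mu_k'\to0$, $Dp_k-w_k\to0$, and the graph of $N_{\mathcal C}$ is closed. Hence every cluster point of $\{p_k\}$ is a KKT point. ∎

**Theorem 5.2.** *In Theorem 5.1, suppose in addition that $f$ is semialgebraic. Then for every $\rho\ge\rho_0$ and every starting point, $(p_k,w_k,\mu_k)$ converges to some $(p^*,Dp^*,\mu^*)$, where $p^*$ is a KKT point with multiplier $\rho\mu^*$. In particular, this holds for every ETR subproblem that satisfies Assumption 2.1.*

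*Proof.* In this proof, constants may depend on $\varepsilon$ and on the orbit.

*Case 1: some cluster point $p^*$ of $\{p_k\}$ is not in $\mathcal P$.* We follow the argument of Attouch and Bolte [2]. The function $F$ is semialgebraic and continuous on its closed domain. By [3, Theorem 3.1], near each critical point $X^*$ it satisfies $|F-F(X^*)|^\theta\le C\,d(0,\partial F)$ for some $\theta\in[\frac12,1)$.

The critical points $(p^*,Dp^*,\mu)$ with $\|\mu\|\le\sup_k\|\mu_k'\|$ form a compact set, on which $F=F^*:=\varepsilon f(p^*)$. So one pair $(\theta,C)$ works on a neighborhood of this set. Moreover,

$$(D^T(r_k-s_k),-r_k,r_k)\in\partial F(p_k,w_k,\mu_k').$$

Hence there is a positive $\delta<d(p^*,\mathcal P)$ such that $|\ell_k-F^*|^\theta\le C\|u_k\|$ for all large $k$ with $\|p_k-p^*\|\le\delta$.

For these $k$, (11) fails at every contact point, because $u_k\to0$. Lemmas 2.2, 4.2, and 4.3 then give $V_k=\ell_k+O(\|u_k\|^2)$. So $V_k$ decreases to $F^*$, and $(V_k-F^*)^\theta\le C\|u_k\|$ for these $k$. Put $\varphi_k=(V_k-F^*)^{1-\theta}$. Concavity and (19) give $\|u_{k+1}\|^2\le C\|u_k\|(\varphi_k-\varphi_{k+1})$, and therefore

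$$2\|u_{k+1}\|\le\|u_k\|+C(\varphi_k-\varphi_{k+1}).$$

Sum this inequality from a large index at which $p_k$ is very close to $p^*$. Since $\|p_{k+1}-p_k\|\le\|u_{k+1}\|+\|u_k\|$, induction shows that the sequence stays within $\delta$ of $p^*$ and that $\sum_k\|u_k\|<\infty$. Thus $w_k$, $\mu_k$, and $p_k$ converge.

*Case 2: all cluster points lie in $\mathcal P$.* Since $\mathcal P$ is finite and $p_{k+1}-p_k\to0$, we have $p_k\to c$ for some $c\in\mathcal P$. It remains to show that $\alpha_k$ converges.

By Theorem 5.1, $\Lambda\ne\emptyset$. By (14), $\psi_k$ converges, so $t_k$ has a limit $t_\infty$. Let $\Pi=\Lambda^*$ if $t_\infty=0$, and $\Pi=\Lambda$ otherwise. In both cases $d(\alpha_k,\Pi)\to0$, in the second by (15). Let $Q$ be the orthogonal projector onto the subspace parallel to the affine hull of $\Pi$.

For $\zeta$ in that subspace, (3) gives $\zeta^Tg(p_k)=\frac12(\kappa^T\zeta)\|p_k-c\|^2$. This is zero if $t_\infty=0$, and it is absolutely summable by (18) if $t_\infty>0$. So (7) gives

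$$Q\dot\alpha_k=Qy_k+\sigma_k,\qquad\sum_k\|\sigma_k\|<\infty.$$

Take $\bar\alpha$ in the relative interior of $\Pi$, and let $v_k:=Q(\alpha_k-\bar\alpha)=\alpha_k-\bar\alpha+o(1)$. Suppose that $y_k^i>0$, so that $i\notin\mathcal E$ and $\alpha_k^i=0$. If $\bar\alpha^i=0$, then coordinate $i$ vanishes on $\Pi$ and on the range of $Q$. Otherwise $v_k^i\le-\bar\alpha^i/2$ for large $k$. Hence $v_k^Ty_k\le-\|Qy_k\|/C$, and

$$v_k^T(v_k-v_{k-1})\le-C^{-1}\|Qy_k\|+\|v_k\|\,\|\sigma_k\|.$$

This gives $\|v_k\|\le\|v_{k-1}\|+\|\sigma_k\|$, so $\{v_k\}$ is bounded. The left side is at least $\frac12(\|v_k\|^2-\|v_{k-1}\|^2)$, so $\sum_k\|Qy_k\|<\infty$. Therefore $v_k$ converges, and so do $\alpha_k$ and $\mu_k$.

In both cases, passing to the limit in (4) gives the KKT conditions. ∎

*Remark* 5.1. In Theorem 5.2, the set $J_k$ eventually contains every constraint with a nonzero limiting multiplier, and contains only constraints active at $p^*$. This supports the use of (2) in [9] to select a working set. We do not claim that $p^*$ is a global minimizer.

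## 6. Other convex sets.

The notation introduced in this section is local to each proof.

**6.1. A characterization of balls.** By a smooth convex body we mean a compact convex set with nonempty interior and $C^\infty$ boundary.

**Theorem 6.1.** *Let $n\ge3$, and let $S\subset\mathbb R^n$ be a smooth convex body. For a ball $\Phi$, consider* (2) *with $D=[I_n;I_n]$ and $\mathcal C=S\times\Phi$. The following are equivalent.*

(i) *$S$ is a Euclidean ball.*

(ii) *For every ball $\Phi$ with $\operatorname{int}S\cap\operatorname{int}\Phi\ne\emptyset$ and every $f$ with a Lipschitz gradient, there is a $\rho_0$ such that $\operatorname{res}_k\to0$ for all $\rho\ge\rho_0$ and all starting points.*

*If* (i) *fails, then one such pair $(\Phi,f)$ has nonconstant periodic orbits for a sequence of penalties tending to infinity.*

We use Whitney's extension theorem in the following form [10, Chapter VI, Theorem 4]. Let bounded values $f(p)$ and vectors $v(p)$ be given on a closed set, and suppose that on this set

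$$\|v(p)-v(p')\|\le C\|p-p'\|,\qquad|f(p)-f(p')-v(p')^T(p-p')|\le C\|p-p'\|^2.\tag{20}$$

Then $f$ extends to $\mathbb R^n$ with a Lipschitz gradient that equals $v$ on the set.

*Proof of Theorem* 6.1. Theorem 5.1 shows that (i) implies (ii). Suppose that $S$ is not a ball.

*Step 1: the ball.* A compact connected hypersurface in $\mathbb R^n$, $n\ge3$, whose points are all umbilic is a sphere. So some boundary point of $S$ has two different principal curvatures. Put this point at the origin, with outer normal $e_n$. Let $\Phi$ be a ball with the same outer normal there and with curvature strictly between those two values. The interiors of $S$ and $\Phi$ meet.

Near the origin, $S$ and $\Phi$ are given by $\{(\xi,t):t\le-\phi_j(\xi)\}$ for $j=1$ and $j=2$, respectively. Here $\phi_j(0)=0$ and $\nabla\phi_j(0)=0$. Apply the Morse lemma on the plane of the two principal directions. It gives a smooth embedding $\chi$ of a neighborhood of $0\in\mathbb R^2$ into $\mathbb R^{n-1}$ with $\chi(0)=0$ and

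$$(\phi_1-\phi_2)(\chi(a,b))=a^2-b^2.$$

*Step 2: a periodic solution of the first two relations in* (4). For a large integer $N$, set

$$h=2\pi/N,\qquad R=2h\|\chi'(0)\|_F,\qquad\varepsilon=NR^2,\qquad\bar\xi_k=\chi(R\cos kh,R\sin kh).$$

Both $R$ and $\varepsilon$ are fixed multiples of $h$. The constants below do not depend on $N$. The weights

$$m_k^1=\frac\varepsilon2+\frac{R^2}2\sum_{l=1}^k\cos2lh,\qquad m_k^2=\varepsilon-m_k^1$$

are nonnegative and $N$-periodic. For $N$-periodic sequences $\xi^1,\xi^2$, put

$$w_k^j=(\xi_k^j,-\phi_j(\xi_k^j)),\qquad\mu_k^j=m_k^j(\nabla\phi_j(\xi_k^j),1).$$

Then $\mu_k\in N_{\mathcal C}(w_k)$. We need $w_k^1+r_k^1=w_k^2+r_k^2$, and this common value will be $p_k$. Let $b_k$ consist of the first $n-1$ coordinates of $r_k^1-r_k^2$. The requirement is

$$\xi_k^2=\xi_k^1+b_k,\qquad\phi_1(\xi_k^1)-\phi_2(\xi_k^2)=R^2\cos2kh.\tag{21}$$

Consider the compact convex set of periodic pairs with $\|\xi_k^j-\bar\xi_k\|\le h^2$. For such a pair, $\xi_k^j$ and $m_k^j$ are $O(h)$ and their increments are $O(h^2)$. Hence $b_k=O(h^3)$. Let $\xi(\tau)=\chi((R+\tau)\cos kh,(R-\tau)\sin kh)$. On $|\tau|\le h^2$, the function

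$$\phi_1(\xi(\tau))-\phi_2(\xi(\tau)+b_k)-R^2\cos2kh$$

is $O(h^4)$ at $\tau=0$ and has derivative $2R+O(h^2)$. So it has a unique zero $\tau_k=O(h^3)$, which depends continuously on $b_k$.

The map sending $(\xi^1,\xi^2)$ to $(\xi(\tau_k),\xi(\tau_k)+b_k)_k$ is therefore a continuous self-map of our set. Brouwer's theorem gives a solution of (21) with $\xi_k^j=\bar\xi_k+O(h^3)$. For this solution,

$$\begin{aligned}s_k^j&=\big(Rh\,\chi'(0)(-\sin kh,\cos kh)^T,\ 0\big)+O(h^3),\\ r_k^j&=\big(0,\ (-1)^{j-1}\tfrac12R^2\cos2kh\big)+O(h^3).\end{aligned}\tag{22}$$

*Step 3: values and gradients on one orbit.* The last relation in (4) prescribes the gradient $v_k:=-\varepsilon^{-1}D^T(\mu_k+s_k)$ at $p_k$. By (22), the vectors $D^Tr_k$, $s_k-s_{k-1}$, and $r_k-r_{k-1}$ are $O(h^3)$. Thus

$$v_k=-e_n+O(h),\qquad v_k-v_{k-1}=O(h^2).$$

Let $\Gamma=\sum_{k=1}^Nv_k^T(p_k-p_{k-1})$. Taylor's formula gives $\mu_k^Ts_k=O(h^5)$. Summation by parts and (22) then give

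$$\begin{aligned}-\varepsilon\Gamma&=\sum_k(\mu_k+s_k)^T(s_k+r_k-r_{k-1})=\sum_k\big(\|s_k\|^2-r_{k+1}^Tr_k\big)+O(h^4)\\&=NR^2h^2\|\chi'(0)\|_F^2-\tfrac14NR^4+O(h^4)=O(h^4),\end{aligned}$$

by the choice of $R$. Hence $\Gamma/N=O(h^4)$. Define periodic values by $f_0=0$ and

$$f_k-f_{k-1}=v_k^T(p_k-p_{k-1})-\Gamma/N.$$

If $k$ and $l$ have cyclic distance $j\ge1$, then

$$\|p_k-p_l\|\ge jh^2/C,\qquad\|v_k-v_l\|\le Cjh^2,\qquad|f_k-f_l-v_l^T(p_k-p_l)|\le Cj^2h^4.$$

So (20) holds on the orbit, uniformly in $N$.

*Step 4: one objective for all orbits.* On each orbit,

$$h/C\le\|p_k\|\le Ch,\qquad e_n^Tp_k=O(h^2),\qquad v_k=-e_n+O(h),\qquad f_k=O(h^2).$$

Let $N$ run through a rapidly increasing sequence. Points of two different orbits, with parameters $h>h'$, are then at least $h/C$ apart. So the last display gives (20) for such pairs as well. It also gives (20) when we add the origin, with value $0$ and gradient $-e_n$.

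Whitney's theorem now provides $f$. For large $N$ we have $\varepsilon L<1$ and (4) holds, so each constructed sequence is an orbit of (2). By (22), its residual does not tend to zero. ∎

**6.2. A quadratic example.** The objective in Theorem 6.1 need not be quadratic, and only a sequence of penalties is covered. For a trust region in the spectral norm, both restrictions can be removed.

Write $p\in\mathbb R^{3\times2}$ as $(a,b,x)\in\mathbb C^3$. Here the upper $2\times2$ block acts on $\mathbb R^2=\mathbb C$ by $\zeta\mapsto a\zeta+b\bar\zeta$, and the last row is $(\operatorname{Re}x,\operatorname{Im}x)$. Consider

$$\min\ -\operatorname{Re}a-\tfrac38|x|^2\quad\text{s.t.}\quad Ap:=(\mathrm i\operatorname{Im}a,\,b,\,0)=0,\quad\|p\|_{\rm spec}\le1.\tag{23}$$

The origin is strictly feasible. The feasible set is $\{(a,0,x):a\in\mathbb R,\ a^2+|x|^2\le1\}$, and the only stationary point is $(1,0,0)$.

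**Theorem 6.2.** *Apply* (2) *to* (23)*, with the Frobenius inner product, $D=[A;I]$, and $\mathcal C=\{0\}\times\{\|p\|_{\rm spec}\le1\}$. For every sufficiently large $\rho$, there is a starting point from which $\{p_k\}$ does not converge.*

*Proof.* The rotation $T(a,b,x)=(a,e^{2\mathrm i\theta}b,e^{\mathrm i\theta}x)$ preserves both norms and the objective, and commutes with $A$. Let $z=(a,b,x)$, where $x=\xi(1+\mathrm i\lambda)$ and $a,\xi,\lambda$ are real. Its first column is a unit vector orthogonal to its second column if

$$|a+b|^2+\xi^2=1,\qquad2a\operatorname{Im}b+\lambda\xi^2=0.\tag{24}$$

If also $\lambda^2\xi^2\le\xi^2+4a\operatorname{Re}b$, then $\|z\|_{\rm spec}=1$. For $\sigma\ge0$, let $\nu$ be $\sigma z$ with its second column set to zero, that is, $\nu=\sigma(\frac{a+b}2,\frac{a+b}2,\xi)$. Then $\nu$ is normal to the spectral ball at $z$.

Put $z_k=T^kz$ and $\nu_k=T^k\nu$, and define

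$$p_k=z_k+\nu_k-\nu_{k-1},\qquad w_k=(0,z_k),\qquad\mu_k=\big(-A(\nu_k+z_k-z_{k-1}),\ \nu_k\big).$$

With $\delta_j=1-e^{-\mathrm ij\theta}$, the relations (4) reduce to

$$\sigma(a+\operatorname{Re}b)=\varepsilon,\qquad\sigma\xi+\delta_1x=\tfrac34\varepsilon(x+\delta_1\sigma\xi),\qquad(1+\delta_2^2)b=-\delta_2\sigma(a+b).\tag{25}$$

Substitute $\theta=\varepsilon\omega$, $\sigma=\varepsilon\hat\sigma$, $\xi=\varepsilon\hat\xi$, and $b=\varepsilon^2\hat b$. Cancel the common powers of $\varepsilon$, and the factor $\hat\xi$ in the middle equation of (25). Then (24)–(25) become seven smooth real equations in seven real unknowns. At $\varepsilon=0$ they read

$$a^2=1,\quad\hat\sigma a=1,\quad(\tfrac34-\mathrm i\omega)(1+\mathrm i\lambda)=\hat\sigma,\quad\hat b=-2\mathrm i\omega\hat\sigma a,\quad2a\operatorname{Im}\hat b+\lambda\hat\xi^2=0.$$

A solution is $a=\hat\sigma=1$, $\omega=\sqrt3/4$, $\lambda=1/\sqrt3$, $\hat b=-\mathrm i\sqrt3/2$, $\hat\xi=\sqrt3$. In the order $a$, $\hat\sigma$, $(\omega,\lambda)$, $\hat b$, $\hat\xi$, the Jacobian there is block triangular with nonsingular diagonal blocks. So the solution persists for all small $\varepsilon>0$.

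The inequality after (24) holds because $\lambda^2\to1/3$, $\hat\xi^2\to3$, and $\operatorname{Re}\hat b\to0$. The last component of $p_k$ is nonzero and turns by the angle $\theta\in(0,\pi)$ at each step. Hence $p_k$ does not converge. ∎

## 7. Conclusion and future work.

For linear constraints and Euclidean balls, Slater's condition for the balls makes the residuals of the unmodified ADMM square summable at every large penalty. For semialgebraic objectives with a Lipschitz gradient, including all ETR objectives, the iterates and multipliers converge. In dimension at least three, the guarantee on residuals extends to no other smooth convex body.

Two questions remain open here. Our threshold $\rho_0$ depends on Hoffman constants and is not explicit, so an adaptive penalty rule with the same guarantee would be useful. We also do not know whether a quadratic objective can produce nonconvergence at arbitrarily large penalties on a strictly feasible intersection of a ball and an ellipsoid.
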